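# Noise Correlators and Large-SNR Capacity of a Normally Dispersive Fiber Channel with Isolated High-Power Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fiber channel in which an isolated pulse with complex coefficient $C$ obeys the nonlinear Schrödinger equation with additive white noise, and $C$ is recovered by ideal backward propagation and projection. We work in the leading order in the noise power. At zero dispersion the determinant of the noise correlators grows as $|C|^4$, and the capacity grows as $\log\log P$ with the mean pulse energy $P$. We prove that any fixed normal dispersion, however small, changes both laws. For smooth, even, positive, log-concave envelopes with a nondegenerate maximum, including the Gaussian, the determinant grows as $|C|^2\log^2|C|$ and the capacity per pulse is $\frac12\log P-\log\log P+\mathrm{const}+o(1)$, with an explicit constant. The only exception in this class is the hyperbolic secant. Its determinant is of order $|C|^2$ and its capacity is $\frac12\log P+O(1)$.

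## 1. Introduction

The Kerr effect converts amplifier noise into phase noise [1], and the growth of this noise with power limits the information that a fiber can carry. The standard model is the stochastic nonlinear Schrödinger equation (NLSE)
$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad \langle\eta(z,t)\bar\eta(z',t')\rangle=Q\,\delta(z-z')\delta(t-t'),\tag{1}$$
on $0\le z\le L$, with $\gamma>0$ and circular Gaussian noise $\eta$. In the channel of Reznichenko and Terekhov [2], information is carried by the coefficient $C$ of a fixed pulse. The receiver propagates the output backward and projects it on that pulse. At large signal-to-noise ratio (SNR) the capacity is determined by the determinant $D$ of the correlators of the recovered coefficient.

Such correlators have been found in several regimes. For $\beta=0$ one has $D\asymp|C|^4$ at high power, and the capacity grows as $\log\log P$ [3]. The first order in $\beta$ was considered in [2] and, for a different receiver, in [4]. Arbitrary dispersion was treated by expansion in $\gamma$ in [5, 6]. The correction in [2] has relative size proportional to $\beta|C|^2$. Hence none of these expansions describes high power at a fixed $\beta\neq0$.

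We ask what replaces the $\log\log$ law there, and which pulse shape is best. For normal dispersion, $\beta>0$, and the envelopes of Sec. 2, we prove
$$\sqrt D=\sigma\,r\log r+O(r),\qquad \sqrt D\gtrsim r,$$
where $r\propto|C|$. The constant $\sigma$ is an explicit functional of the envelope, and it vanishes only for the hyperbolic secant. This shape is therefore asymptotically optimal in the class, although a normally dispersive fiber has no bright solitons.

Three restrictions hold throughout. The pulse is isolated, the detector passes the whole output spectrum, and the weak-noise limit is taken before the high-power limit.

The main step is an asymptotic formula for the derivative of a large NLSE solution with respect to its amplitude. The pulse undergoes wave breaking [7], and we need distances of order $r$ on the semiclassical scale. The semiclassical theory [8] concerns bounded distances on that scale, while the long-distance theory [9, 10] concerns fixed data. Our formula agrees with formal differentiation of the Zakharov–Manakov phase [9], but it requires estimates uniform in $r$. We use Kaup's squared eigenfunctions [11], a splitting at the stationary point as in [10], and a maximum principle that takes the place of the Lax–Levermore variational problem [12].

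Sec. 2 describes the input signal. Sec. 3 reduces the correlators to one solution of the linearized equation, and Sec. 4 finds its asymptotics. Sec. 5 gives the correlators and the capacity.

## 2. Input signal model

The input is
$$X(t)=Cf(t),\qquad f(t)=\frac{g(t/\tau)}{\sqrt{\tau n}},\qquad n=\int g^2dt,$$
so $|C|^2$ is the pulse energy. We call $g$ *admissible* if it is a positive, even, log-concave Schwartz function with $g(0)=1$ and $g''(0)<0$. Examples are the Gaussian $e^{-t^2/2}$ of [2] and $\operatorname{sech}t$. The dimensionless parameters are
$$\tilde\beta=\frac{\beta L}{\tau^2},\qquad r^2=h|C|^2,\qquad h=\frac{\gamma\tau}{2\beta n}.$$

From now on $g$ is admissible and $\tilde\beta>0$ is fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $g$ and $\tilde\beta$, and $r$ is large in all estimates. Log-concavity gives
$$-g'(t)\gtrsim \min(t,1)\,g(t)\qquad(t>0).\tag{2}$$
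We may therefore fix $y_0\in(0,1)$ with $\int(g+|g'|)e^{3y_0|t|}dt<\infty$.

The shape enters the result through two even functions that vanish for $|\kappa|\ge1$:
$$c(\kappa)=\frac1\pi\int_{g>|\kappa|}\frac{g^2\,dt}{\sqrt{g^2-\kappa^2}},\qquad S(\kappa)=\int_{g>|\kappa|}\sqrt{g^2-\kappa^2}\,dt .$$
The measure $d\nu_0=2S\,d\kappa/(\pi n)$ has total mass one. We put
$$c_1=\int c\,d\nu_0>0,\qquad c_2=\int c^2d\nu_0,\qquad \sigma=\sqrt{c_2-c_1^2}.\tag{3}$$

**Lemma 1.** *The function $c$ has bounded variation. Moreover, $\sigma=0$ if and only if $g(t)=\operatorname{sech}(t/t_0)$ for some $t_0>0$.*

*Proof.* Define $j$ on $(0,1)$ by $j(g(t))=g\sqrt{1-g^2}/|g'|$ for $t>0$. This expression is smooth for $0\le t\le1$, and it is a product of bounded monotone functions for $t\ge1$. So $j$ has bounded variation. A change of variable gives, for $|\kappa|<1$,
$$c(\kappa)=\frac1\pi\int_{\kappa^2}^1\frac{j(\sqrt x)\,dx}{\sqrt{(1-x)(x-\kappa^2)}}=\frac2\pi\int_0^{\pi/2}j\Big(\sqrt{\kappa^2\cos^2\vartheta+\sin^2\vartheta}\Big)d\vartheta .$$
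The second form proves the first claim. By the first form and the injectivity of the Abel transform, $c$ is constant on $(-1,1)$ exactly when $j$ is a constant $t_0$. The latter means $-t_0g'=g\sqrt{1-g^2}$ for $t>0$, that is, $g=\operatorname{sech}(t/t_0)$. ∎

## 3. Input signal recovery and linearization

We use the adjoint method familiar from the theory of quantum noise in fibers [13]. By phase invariance we may take $C>0$. Let $\Phi$ be the noiseless solution of (1), let $\mathcal T(z)$ be the flow linearized about it, and put $(f_1,f_2)=\operatorname{Re}\int\bar f_1f_2\,dt$.

To first order in the noise, backward propagation returns $X+\int_0^L\mathcal T(z)^{-1}\eta\,dz$. Write its projection on $f$ as $C+\delta_1+i\delta_2$. The flow $\mathcal T$ preserves the symplectic form $(if_1,f_2)$, and $\mathcal Tf=\partial_C\Phi$, $\mathcal T(if)=i\Phi/C$. Hence
$$\delta_1=\int_0^L(\Phi/C,\eta)\,dz,\qquad \delta_2=\int_0^L(i\partial_C\Phi,\eta)\,dz .$$

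Put $u(s,t)=\tau\sqrt{\gamma/2\beta}\;\overline{\Phi(\tau^2s/\beta,\tau t)}$. Then
$$iu_s+u_{tt}-2|u|^2u=0,\qquad u(0,t)=rg(t),\qquad 0\le s\le\tilde\beta.\tag{4}$$
Let $v=\partial_ru$, and let $\mathcal A,\mathcal B$ be the averages over $s\in[0,\tilde\beta]$ of
$$A(s)=-\frac1{nr}\operatorname{Im}\int\bar uv\,dt,\qquad B(s)=\frac1n\|v\|_2^2 .$$
The vector $(\delta_1,\delta_2)$ is centered Gaussian, with correlators
$$\langle\delta_1^2\rangle=\frac{QL}2,\qquad\langle\delta_1\delta_2\rangle=-\frac{QL}2\mathcal A,\qquad\langle\delta_2^2\rangle=\frac{QL}2\mathcal B.\tag{5}$$
Their normalized determinant is $D=\mathcal B-\mathcal A^2$. Differentiating $\|u\|_2^2=nr^2$ gives $\operatorname{Re}\int\bar uv=nr$. Thus $B\ge1+A^2$, and
$$D\ge1+\operatorname{Var}_sA(s).\tag{6}$$

As in [3], the mutual information in the leading order in $1/\mathrm{SNR}$ is
$$I=H[C]-\log(\pi eQL)-\tfrac12\mathbb E\log D,\tag{7}$$
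where $H[C]$ is the differential entropy of the input. By the *capacity* $\mathcal C(P)$ we mean the supremum of (7) under $\mathbb E|C|^2\le P$.

*Remark (not used below).* Let $\mu=\gamma L|C|^2$, $\zeta=z/L$, $p=f^2$ and $n_j=\int f^jdt$. To first order in $\beta$ at fixed $\mu$,
$$\gamma L|\Phi|^2=\mu p+\beta L\mu^2\zeta^2(pp')',\qquad \arg\Phi=\mu p\zeta+\beta L\Big\{\frac{\mu^2\zeta^3}3\big((pp')'+p'^2\big)-\zeta\frac{f''}f\Big\}.$$
For the Gaussian this gives
$$\mathcal A=\mu n_4-\tfrac13\tilde\beta\mu^2n_6,\qquad \mathcal B=1+\tfrac43\mu^2n_6-\tfrac43\tilde\beta\mu^3n_8 .$$
The zeroth order agrees with [2, 3]. In the first order, the coefficient $8/15$ of [2] should be $2/3$, and the correction to $\mathcal A$ is missing there. The difference comes from the kernels $M_{(x)\eta}$ and $M_{(x)\bar\eta}$ of [2], which do not reduce to $1$ and $0$ for noise injected at $z=0$.

## 4. Solution of the linearized equation

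### 4.1. Spectral representation

A dot denotes $\partial_r$, and $\lambda=k+iy$. We recall the scattering theory of (4) for Schwartz data [14]. The Zakharov–Shabat system is
$$f_1'=-i\lambda f_1+uf_2,\qquad f_2'=\bar uf_1+i\lambda f_2 .$$
It has solutions $\varphi=e^{-i\lambda t}\tilde\varphi$ and $\chi=e^{i\lambda t}\tilde\chi$, with $\tilde\varphi\to(1,0)$ as $t\to-\infty$ and $\tilde\chi\to(0,1)$ as $t\to+\infty$. Put $a=\det(\varphi,\chi)$. The functions $\tilde\varphi,\tilde\chi,a,1/a$ are analytic for $y>0$, and bounded and continuous for $y\ge0$. For fixed $r$ they approach $(1,0),(0,1),1,1$ at the rate $1/\lambda$, and these asymptotics may be differentiated in $r$.

For real $\lambda$ write $f^*=(\bar f_2,\bar f_1)$. Then
$$\varphi=a\chi^*+b\chi,\qquad\chi=a\varphi^*-\bar b\varphi,\qquad|a|^2-|b|^2=1.\tag{8}$$
The coefficient $a$ does not depend on $s$, and $b=b_0e^{4ik^2s}$. At $s=0$ the potential is real and even. Therefore $\varphi(t)=(\chi_2(-t),-\chi_1(-t))$ there, and $b_0$ is real. We set
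$$R_0=b_0/a,\qquad R_\pm=R_0e^{\pm4ik^2s},\qquad\alpha=\dot a/a,\qquad\Gamma_j=\varphi_j\chi_j/a .$$
For a pair $Z=(Z_1,Z_2)$ we write $[Z]=Z_1+\bar Z_2$. Squares of vectors are taken componentwise.

The matrices $\Psi_+=(\varphi/a,\chi)$ and $\Psi_-=(\chi^*,\varphi^*/\bar a)$ continue to the upper and lower half-planes. The $12$ entry of $\dot\Psi_\pm\Psi_\pm^{-1}$ behaves as $v/(2i\lambda)$ at infinity, and by (8) its jump is $-[\dot R_+\chi^2]$. This gives the expansion $\pi v=\int[\dot R_+\chi^2]dk$ of [11]. Also $\int\alpha\Gamma_j\,dk=0$, since $\alpha\Gamma_j$ is analytic and decays as $\lambda^{-2}$. Hence
$$\pi v=\int J\,dk,\qquad J=[\dot R_+\chi^2+\alpha\Gamma]=[\dot R_-\varphi^2-\alpha\Gamma].\tag{9}$$
Indeed, substitution of (8) turns both brackets into the first of the following expressions. The second holds for $b\ne0$ because $\dot b/b$ is real:
$$J=\frac{\dot b\,\chi_1\bar\varphi_2+\dot{\bar b}\,\varphi_1\bar\chi_2}{|a|^2}=\frac{\dot b}b\,\frac{\varphi_1\bar\varphi_2-\chi_1\bar\chi_2}{|a|^2}.$$
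Using the first for $|b|\le1$ and the second for $|b|\ge1$, we obtain
$$|J|\le|\dot b/a|\,\rho,\qquad\rho=(|\varphi|^2+|\chi|^2)/|a|^2.\tag{10}$$
Individual squared eigenfunctions can be exponentially large in $r$. The function $\rho$, however, is a spectral density, and its integrals are controlled by the size of $u$.

### 4.2. Estimates along the fiber

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator in $t$. Put $M=\mathcal Mu$ and $k_0=-t/(4s)$. The conservation laws give $\|u_t\|_2^2+\|u\|_4^4\lesssim r^4$. Hence $\|M\|_2\lesssim r$ and $M\le\|u\|_\infty\lesssim r^{3/2}$.

**Lemma 2.** *(a) For $y>0$ we have $|\tilde\varphi|,|\tilde\chi|\ge1$, $\;|\varphi||\chi|/|a|\lesssim1+M/y$ and $|\Gamma_j|\lesssim M/y$.*

*(b) Let $K>0$ and $\rho_K(k)=\rho(k)+K^{-1}\int_0^K|\Gamma(k+iy)|\,dy$. Then $\int_\Delta\rho_K\,dk\lesssim|\Delta|+M$ for every interval $\Delta$ with $|\Delta|\le K$.*

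*(c) For $s\ge1/r$ there is a function $E(t)$ with $\|E\|_2+\|M\|_4^2\lesssim r\sqrt{r/s}$ such that, for $y\ge1/s$,*
$$\Big|\Gamma_1-\frac u{2i(\lambda-k_0)}\Big|+\Big|\Gamma_2+\frac{\bar u}{2i(\lambda-k_0)}\Big|+\Big|\frac{\varphi_2}{\varphi_1}+\frac{\bar u}{2i(\lambda-k_0)}\Big|\lesssim\frac E{y^2}.$$

*Proof.* (a) Since $(|\tilde\varphi_1|^2-|\tilde\varphi_2|^2)'=4y|\tilde\varphi_2|^2$, this difference is at least $1$. Likewise $|\tilde\chi_2|^2-|\tilde\chi_1|^2\ge1$. So $m_-=\varphi_2/\varphi_1$ and $m_+=\chi_1/\chi_2$ lie in the unit disk. Their Riccati equations give
$$m_-=\int_0^\infty e^{2i\lambda t'}(\bar u-um_-^2)(t-t')\,dt',\qquad m_+=-\int_0^\infty e^{2i\lambda t'}(u-\bar um_+^2)(t+t')\,dt'.\tag{11}$$
Thus $|m_\pm|\le M/y$. From $\tilde\varphi_1'=u\tilde\varphi_2$ we also get
$$\log a=\int um_-\,dt.\tag{12}$$

The function $F=(1+m_+m_-)/(1-m_+m_-)$ has positive real part, so $|\partial_\lambda F|\le\operatorname{Re}F/y$ by the Schwarz–Pick lemma. As $|F|\le5/3$ for $y\ge2M$, it follows that $|F|\lesssim1+M/y$. From $a=\varphi_1\chi_2(1-m_+m_-)$ we have
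$$|\varphi||\chi|/|a|\le|1+F|,\qquad 2\Gamma_1=m_+(1+F),\qquad2\Gamma_2=m_-(1+F).$$
This proves (a).

(b) On the real axis $\rho=2\operatorname{Re}F$. Apply the Poisson formula at height $|\Delta|$ above the center of $\Delta+iy$. It gives
$$\int_\Delta\operatorname{Re}F(k+iy)\,dk\lesssim|\Delta|+M\qquad(y\ge0).$$
Integrating the bound for $\partial_\lambda F$ between the heights $y$ and $y+|\Delta|$, we get
$$\int_\Delta|F(k+iy)|\,dk\lesssim(|\Delta|+M)\log(2+|\Delta|/y).$$
Averaging over $0<y<K$ proves (b).

(c) Write $u=\tilde ue^{it^2/4s}$ and $\Pi=4s^2(\|\tilde u_t\|_2^2+\|u\|_4^4)$. The pseudoconformal identity [15] states that $\Pi'=4s\|u\|_4^4$, with $\Pi(0)=\|tu(0)\|_2^2$. Thus $\Pi(1/r)\lesssim r^2$ and $\Pi'\le\Pi/s$. Consequently
$$\|\tilde u_t\|_2^2+\|u\|_4^4\lesssim r^3/s .$$
By the maximal theorem, $M$ and $E=\mathcal M\tilde u_t+M+M^2+\mathcal M(M^2)$ obey the stated bound.

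In (11) substitute
$$u(t\pm t')=e^{it^2/4s}e^{\mp2ik_0t'}\,\tilde u(t\pm t')e^{it'^2/4s},$$
and integrate the linear terms by parts once. The boundary terms are the stated main terms. The remainders are $\lesssim\mathcal M\tilde u_t/y^2+M/(sy^3)$, and the nonlinear terms are $\lesssim\mathcal M(M^2)/y^2$. Finally, $|\Gamma_1-m_+|+|\Gamma_2-m_-|\lesssim M^2/y^2$ by (a). ∎

### 4.3. Scattering data of the input pulse

In this subsection $s=0$ and $W=rg$. Differentiating the Wronskians gives
$$\dot a=-\int g(\varphi_1\chi_1-\varphi_2\chi_2)dt,\quad\dot b_0=\int g(\varphi_1\chi_1^*-\varphi_2\chi_2^*)dt,\quad\dot R_0=\frac1{a^2}\int g(\varphi_1^2-\varphi_2^2)dt.\tag{13}$$
For each of the solutions $f$ occurring here, integration by parts gives
$$2i\lambda\int g(\varphi_1f_1-\varphi_2f_2)dt=\int g'(\varphi_1f_1+\varphi_2f_2)dt+2\int gW(\varphi_1f_2+\varphi_2f_1)dt.\tag{14}$$
The Riccati equation also gives $R_0=\int e^{-2i\lambda t}W(1-m_-^2)\,dt$. Thus $R_0$ and $\dot R_0$ continue analytically to the strip $0\le y\le y_0$, where $\dot R_0\to0$ at infinity. By (14) and Lemma 2(a),
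$$|R_0|\lesssim r\quad(0\le y\le y_0),\qquad|\dot R_0|\lesssim r^3/|\lambda|\quad(y=y_0).\tag{15}$$

On the real axis we need a much sharper bound. Fix $\epsilon=1/32$ and put
$$\omega(\lambda)=r(\lambda+ir)^{2\epsilon-1}(\lambda-r+i)^{-\epsilon}(\lambda+r+i)^{-\epsilon},\qquad\ell(k)=|\omega(k)|.$$
Directly from the definition,
$$|\omega(\lambda)|\le\ell(k),\qquad|\omega(\lambda)|\lesssim\frac{r^{1+\epsilon}}{r+y},\qquad\int\ell^p\,dk\lesssim r\quad(2\le p\le8).\tag{16}$$

**Lemma 3.** *For real $k$, $|\dot b/a|\lesssim\ell(k)$. For $y\ge0$, $|\alpha(\lambda)|\lesssim|\omega(\lambda)|$.*

*Proof.* By the maximum principle for $\alpha/\omega$, conjugation and continuity, it suffices to take $\lambda=k>0$. Since $|\varphi(t)|=|\chi(-t)|$, Eq. (13) bounds both quantities by twice
$$\Lambda=\int_0^\infty g\,|\varphi||\chi|/|a|\,dt .$$

For a solution $f$ put $Y=f_1-if_2$ and $\xi=\int_0^t(k+W)dt'$. Then $|Y|^2+|Y_\xi|^2=2|f|^2$ and
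$$Y_{\xi\xi}+qY=0,\qquad q=\frac{k-W}{k+W}.$$
The quantity $U=|Y_\xi|^2+q|Y|^2$ satisfies $U_t=q_t|Y|^2\ge0$ for $t>0$. Unless stated otherwise, $f$ is $\chi$ or $\varphi/a$. For both, $U(\infty)\le4$.

If $k\ge2r$, then $q\ge1/3$, so $|f|\lesssim1$ for $t>0$. Eqs. (13) and (14) then give the required bound $r/k$.

Now let $k\le2r$, $q_0=q(0)$ and $d=|q_0|+1/r$. Since $\ell(k)\asymp d^{-\epsilon}$, it suffices to prove $\Lambda\lesssim\log(2+1/d)$.

*The outer region.* We first find $t_1\le\infty$ with $q(t_1)>0$ and
$$\min(t_1,1)\lesssim\sqrt d,\qquad U(t_1)\lesssim\sqrt d,\qquad\int_{t_1}^\infty g|f|^2dt\lesssim\log(2+1/d).\tag{17}$$
If $d$ exceeds a small fixed constant, take $t_1=\infty$. Otherwise $k\asymp r$ and $q-q_0\asymp\min(t,1)^2$. Take for $t_1$ a fixed multiple of $\sqrt d$, so large that $q\asymp\min(t,1)^2$ for $t\ge t_1$.

In the Liouville–Green variable $\int\sqrt q\,d\xi$, the function $Z=q^{1/4}Y$ satisfies $Z''+Z=-q^{-3/4}(q^{-1/4})_{\xi\xi}Z$. The integral of the perturbation is
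$$\int_{t\ge t_1}q^{-1/4}\big|(q^{-1/4})_{\xi\xi}\big|\,d\xi\lesssim\frac1r\Big(1+\int_{t_1}^1\frac{dt}{t^3}\Big)\lesssim1 .$$
Gronwall's inequality bounds $Z$ and $Z'$. Since $rt_1^2\gtrsim1$, we obtain $|Y|^2\lesssim q^{-1/2}$ and $|Y_\xi|^2\lesssim q^{1/2}$ for $t\ge t_1$. This proves (17).

It remains to show that $[0,t_1]$ contributes $O(1)$ to $\Lambda$. Let $N_1$ be a large constant.

*Case $q_0>N_1/r$.* Here $q\gtrsim d$, so $|f|^2\lesssim U(t_1)/d\lesssim d^{-1/2}$ on $[0,t_1]$. This suffices, because $\int_0^{t_1}g\,dt\lesssim\sqrt d$.

*Case $|q_0|\le N_1/r$.* On $[0,t_1]$ we have $|q|\lesssim d$, and the $\xi$-length of this interval is $\lesssim d^{-1/2}$. Gronwall's inequality for $|Y_\xi|^2+d|Y|^2$, started at $t_1$, again gives $|f|^2\lesssim d^{-1/2}$.

*Case $q_0<-N_1/r$.* Define $0<t_2<t_*<t_1$ by $q(t_2)=q_0/2$ and $q(t_*)=0$. From $q-q_0\le2(1-g)$ and (17) we get $\min(t_2,1)\asymp\sqrt d$. Therefore $\sqrt{|q_0|}\,\xi(t_2)\gtrsim rd$, and we choose $N_1$ so that
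$$\cosh\big(\sqrt{|q_0|/2}\;\xi(t_2)\big)\ge2.\tag{18}$$
For $t\ge t_2$ we have $W\le3k$, so $q_t\ge|g'|/16$. By (2),
$$g\lesssim q_t/\sqrt d\qquad(t\ge t_2).\tag{19}$$
On $[t_*,t_1]$ we have $|Y_\xi|^2\le4$ and $\int q_t|Y|^2dt\le U(t_1)\lesssim\sqrt d$. By (19) this interval contributes $O(1)$.

On $|\xi|\le\xi_*=\xi(t_*)$ we use the Green function of $-\partial_\xi^2-q$,
$$G(\xi,\xi')=-Y_\varphi(\xi)Y_\chi(\xi')/(2a)\qquad(\xi\le\xi').$$
Up to a constant, $|\varphi||\chi|/|a|$ is bounded by the sum of the moduli of $G,G_\xi,G_{\xi'},G_{\xi\xi'}$ on the diagonal. Let $G^N$ be the Neumann Green function of $[-\xi_*,\xi_*]$. By parity,
$$G=G^N+b_e\,Y_e(\xi)Y_e(\xi')+b_o\,Y_o(\xi)Y_o(\xi'),$$
where $Y_e,Y_o$ are the even and odd solutions with derivative $1$ at $\xi_*$. Evaluating $G_{\xi\xi'}$ at $(\pm\xi_*,\xi_*)$ gives $b_o\pm b_e$. Now $|\partial_\xi Y_\varphi(-\xi_*)|=|\partial_\xi Y_\chi(\xi_*)|$, and $|Y_\xi(\xi_*)|^2\le U(t_1)$ for $f=\chi,\varphi/a$. Hence $|b_e|+|b_o|\lesssim\sqrt d$.

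Let $Y$ be $Y_e$ or $Y_o$. On $[0,\xi_*]$ it is nonnegative, increasing and convex, so $0\le Y_\xi\le1$. By (18), $Y|_{t_2}\ge2Y|_0$. The integral $\Sigma=\int_0^{t_*}q_tY^2dt=1-U(0)$ thus satisfies
$$2|q_0|\,Y^2|_0\le\tfrac12|q_0|\,Y^2|_{t_2}\le\Sigma\le1+|q_0|\,Y^2|_0 .$$
So $\Sigma\le2$, and $Y^2\lesssim1/d$ on $[0,t_2]$. With (19) we get $\int_0^{t_*}g(Y^2+Y_\xi^2)dt\lesssim d^{-1/2}$. The terms with $b_e,b_o$ therefore contribute $O(1)$.

Finally, $G^N(\xi,\xi)=1/(w(\xi)+w(-\xi))$, where $w_\xi=|q|-w^2$ and $w(-\xi_*)=0$. Since $0\le w\le1$, the three derivatives of $G^N$ on the diagonal are bounded by $1$. By (18), $w(0)\ge\frac12\sqrt{|q_0|}$. The inequality $w\ge\frac12\sqrt{|q|}$ persists on $[0,\xi_*]$, because $|q|$ decreases there. By (19),
$$\int_0^{t_*}gG^Ndt\lesssim\frac{\min(t_2,1)}{\sqrt d}+\frac1{\sqrt d}\int_{t_2}^{t_*}\frac{q_t\,dt}{\sqrt{|q|}}\lesssim1 .\qquad∎$$

Away from the real axis we have asymptotic formulas. Let $\mathcal P_y$ denote the Poisson kernel.

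**Lemma 4.** *If $y^2\ge2r\|g'\|_\infty$, then*
$$\operatorname{Re}\alpha=\pi(\mathcal P_{y/r}*c)(k/r)+O\big((1+\ell(k))\,r/y^2\big),\qquad\log|a|=r(\mathcal P_{y/r}*S)(k/r)+O(r^2/y^2).$$

*Proof.* Put $p=\sqrt{W^2-\lambda^2}$ with $\operatorname{Re}p>0$, and $m_0=(p+i\lambda)/W$, so that $|m_0|<1$. The function $w=(m_--m_0)/(1+m_0m_-)$ satisfies
$$w'=-2pw+\frac{i\lambda W'}{2p^2}(1+w^2),\qquad w(-\infty)=0 .$$
We have $\operatorname{Re}p\ge y$ and $|k|y\le|p|\operatorname{Re}p$. Hence $|\lambda|/(|p|^2\operatorname{Re}p)\le2/y^2$, and the disk $|w|\le r\|g'\|_\infty/y^2$ is invariant. By (12),
$$\log a=\int(p+i\lambda)\,dt+O(r^2/y^2).$$

Put $\check w(t)=w(-t)$. Eq. (13) and the relation $m_+(t)=-m_-(-t)$ give
$$\alpha=\int g\,\frac{W(1-w\check w)-i\lambda(w+\check w)}{p\,(1+w\check w)}\,dt=\int\frac{gW}p\,dt+O\Big(\frac r{y^2}\int g\frac{W+|\lambda|}{|p|}dt\Big).$$
For $k\ge0$ we have $(W+|\lambda|)/|p|\lesssim1+(W/|W-\lambda|)^{1/2}$, and $k<0$ is symmetric. By (2), $g\,dt\lesssim|dg|/\sqrt{1-g}$. So the last integral is
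$$\lesssim1+\int_0^1\frac{dg}{\sqrt{(1-g)\big(\big|g-|k|/r\big|+1/r\big)}}\lesssim1+\ell(k).$$
For each $t$, $\operatorname{Re}(1/p)$ and $\operatorname{Re}(p+i\lambda)$ are the Poisson integrals of $(W^2-k^2)^{-1/2}$ and $(W^2-k^2)^{1/2}$, restricted to $|k|<W$. Integration in $t$ completes the proof. ∎

### 4.4. Removal of the oscillating terms

Put $x=k-k_0$ and $\theta=2\lambda t+4\lambda^2s$, so that $|e^{i\theta}|=e^{-8sxy}$. With a large constant $N_2$, define
$$K=N_2\sqrt{r/s}+\frac{\log^2r}s,\qquad\Theta(x)=\frac1K\int_{3K}^{4K}\frac{1+\operatorname{erf}(x-x')}2\,dx'.$$
The cutoff $\Theta$ is entire and is bounded in horizontal strips. For real $x$,
$$0\le1-\Theta(x)-\Theta(-x)\lesssim e^{-|x|/K},\qquad0\le K\Theta'(x)\lesssim e^{-|x|/K}.\tag{20}$$

**Lemma 5.** *For $r^{-3}\le s\le\tilde\beta$ and $j=1,2$, the functions $\int\Theta(x)\dot R_+\chi_j^2\,dk$ and $\int\Theta(-x)\dot R_-\varphi_j^2\,dk$ have norm $O(1)$ in $L^2(dt)$.*

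*Proof.* We treat the first integral. The second is treated in the same way, with the second relation in (8) and $x\to-x$.

Fix $t$. By Lemma 2(a), $|\tilde\varphi/a|\le r^2$ and $|\tilde\chi|\le r^2|a|$ for $y\ge y_0$. By (12) at $s=0$, $|a|\le e^{r\|g\|_1}$.

On the real axis, (8) reads $\tilde\chi^*=\tilde\varphi/a-R_0e^{i\theta}\tilde\chi$. By reflection, this continues $\tilde\chi$ analytically to $y\ge-y_0$. With (15) it gives
$$|\tilde\chi(k-iy_0)|\le r^2+r^2e^{-8sy_0x}|\tilde\chi(k+iy_0)|.\tag{21}$$
For each $k_1\ge k_0$, apply the maximum principle in the strip $|y|\le y_0$ to $e^{-(\lambda-k_1)^2}\tilde\chi$. We obtain a constant $N_3$, independent of $N_2$, such that
$$\log|\tilde\chi|\le N_3r\qquad\text{on }\{y\ge y_0\}\cup\{x\ge0,\ y\ge-y_0\}.\tag{22}$$

We now improve this bound. Fix a smooth function $\Omega_0$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\Omega(x,y)$ be the Poisson extension of $2N_3r\,\Omega_0(x/K)$ from the line $y=-y_0$. Then $\Omega\ge N_3r$ on $x=K$, and $|\nabla\Omega|\lesssim r/K$. For large $N_2$ the latter bound gives
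$$\Omega(x,y_0)-\Omega(x,-y_0)\le sy_0K.\tag{23}$$

We claim that the subharmonic function $V=\log|\tilde\chi|-\Omega$ is at most $\log(2r^2)$ in the quadrant $x\ge K$, $y\ge-y_0$. This bound holds at infinity, by the continuation formula and (15). It holds on $x=K$ by (22).

If the claim fails, the maximum is attained at a point $(x,-y_0)$ where $|\tilde\chi|>2r^2$. At that point (21) and (23) give
$$V(x,y_0)\ge V(x,-y_0)+7sy_0K-\log(2r^2)>V(x,-y_0),$$
because $sK\ge\log^2r$. This contradiction proves the claim.

For $x\ge2K$ we have $\Omega(x,-y_0)=0$, so $|\tilde\chi(k+iy_0)|\le2r^2e^{sy_0K}$. For $x\le2K$ we use (22) and
$$|\Theta(x+iy_0)|\lesssim e^{-(3K-x)^2}\le e^{-K(K+|x|)/3}.$$
For large $N_2$, both cases give
$$|\Theta\,e^{i\theta}\tilde\chi_j^2|\lesssim r^4e^{-sy_0(K+|x|)}\qquad(y=y_0).$$

The integrand is $\Theta(\lambda-k_0)\dot R_0e^{i\theta}\tilde\chi_j^2$, and we shift the contour to $y=y_0$. By (15), Young's inequality and $|dt|=4s|dk_0|$, the norm is $\lesssim r^7s^{-1/2}e^{-y_0\log^2r}\lesssim1$. ∎

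### 4.5. Asymptotics of the solution

**Theorem 1.** *Let $g$ be admissible, let $\tilde\beta>0$ be fixed, and let $u$ solve (4). As $r\to\infty$, uniformly for $r^{-1/2}\le s\le\tilde\beta$,*
$$\Big\|\partial_ru+i\log(rs)\,c\Big(\frac t{4rs}\Big)u\Big\|_{L^2(dt)}\lesssim r.\tag{24}$$
*Moreover, $\int_0^{r^{-1/2}}\|\partial_ru\|_2^2\,ds\lesssim r^{7/4}$.*

*Proof.* Let $s\ge r^{-3}$. Split (9) with the weights $\Theta(x)$, $\Theta(-x)$ and $1-\Theta(x)-\Theta(-x)$. With the first two weights use the first and second forms of $J$, respectively. Lemma 5 removes the terms with $\dot R_\pm$.

For real $k_1$, contour rotation gives
$$\int_{k_1}^\infty\alpha\Gamma\,dk=-\int_{-\infty}^{k_1}\alpha\Gamma\,dk=i\int_0^\infty(\alpha\Gamma)(k_1+iy)\,dy .$$
Write each cutoff as an average of step functions, and put $\varpi(x)=(\Theta'(x)+\Theta'(-x))/2$. This is a probability density. We obtain $\pi v=v_1+v_2+O_{L^2}(1)$, where
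$$v_2=\int\varpi(x)\int_K^\infty[2i\alpha\Gamma](k_0+x+iy)\,dy\,dx .$$
The term $v_1$ collects the heights $y<K$ and the integral with the third weight.

By (10), (20) and Lemma 3, $|v_1|\lesssim\int e^{-|x|/K}\ell\rho_K\,dk$. The function $\ell^{64}$ is rational of fixed degree, so each set $\{\ell>\mathrm{const}\}$ consists of boundedly many intervals. Apply Lemma 2(b) to these sets inside $\Delta_m=k_0+[mK,(m+1)K]$, and integrate over the level. This gives
$$|v_1|\lesssim\sum_{m\in\mathbb Z}e^{-|m|}\Big(\int_{\Delta_m}\ell\,dk+M\sup_{\Delta_m}\ell\Big),\qquad\Big\|\int_{\Delta_m}\ell\,dk\Big\|_{L^2(dt)}\lesssim K\sqrt{rs}.\tag{25}$$

*Short distances.* By (16) and Lemma 2(a), $|v_2|\lesssim Mr^\epsilon\log r$. With (25) this yields
$$\|v\|_2\lesssim r^{1+\epsilon}\log r+\sqrt{r/s}\,\log^2r .$$
For $s\le r^{-3}$, the inequality $\partial_s\|v\|_2\le2\|u\|_\infty^2\|v\|_2$ gives $\|v\|_2\lesssim1$. Integration proves the second assertion.

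*Distances $s\ge r^{-1/2}$.* Here $K\asymp\sqrt{r/s}\lesssim r^{3/4}$. For any function $\phi$, Hölder's inequality and Lemma 2(c) give, uniformly in $x$,
$$\|\phi(k_0+x)M\|_{L^2(dt)}\lesssim r^{3/4}\|\phi\|_{L^4(dk)}.\tag{26}$$
The right side is $O(r)$ for $\phi=\ell$ and $\phi=\ell^2$. It is also $O(r)$ for $\phi(k)=\sup_{[k,k+K]}\ell$, since then $\int\phi^4dk\lesssim r+Kr^{4\epsilon}\lesssim r$. Hence $\|v_1\|_2\lesssim r$.

In $v_2$ replace $\Gamma$ by the main terms of Lemma 2(c). The error in $\Gamma$ is
$$\lesssim\min(M/y,E/y^2)\le(ME)^{1/2}y^{-3/2}.$$
For each $x$, its contribution has norm $\lesssim\big(\|\ell^2(k_0+x)M\|_2\|E\|_2/K\big)^{1/2}\lesssim r$. The integrand becomes
$$2iu\operatorname{Im}\frac\alpha{x+iy}=-2iu\frac{\operatorname{Re}\alpha}y+O\Big(\frac{\ell M|x|}{y^2}\Big).$$
By (20) and (26), this remainder contributes $O(r)$ in norm. So does the error of Lemma 4, which applies for $y\ge K$ when $N_2$ is large. With $\kappa=k_0/r$ we arrive at
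$$v=-2iu\int\varpi(x)\int_{K/r}^\infty(\mathcal P_y*c)(\kappa+x/r)\frac{dy}y\,dx+O_{L^2}(r).$$

Since $c$ has bounded variation and compact support,
$$\|(\mathcal P_y*c)(\cdot+x/r)-c\|_4\lesssim y^{1/4}(1+|x|/K)\quad(K/r\le y\le1),\qquad\|\mathcal P_y*c\|_4\lesssim y^{-3/4}\quad(y\ge1).$$
The double integral therefore equals $c(\kappa)\log(r/K)$ plus a function of norm $O(1)$ in $L^4(d\kappa)$. By (26), the latter contributes $O(r)$. Finally, $2\log(r/K)=\log(rs)+O(1)$ and $c$ is even. This proves (24). ∎

## 5. Correlators and channel capacity

We first find how the energy of the broadened pulse is distributed. Let $\nu_s$ be the image of the probability measure $|u|^2dt/(nr^2)$ under $t\mapsto k_0/r$. We read it off from the conserved quantity $a$; a similar identification at fixed data is used in [16].

For $s\ge r^{-1/2}$ and $y\ge1/s$, Eq. (12) and Lemma 2(c) give
$$\log|a(\lambda)|=\frac{\pi nr}2(\mathcal P_{y/r}*\nu_s)(k/r)+O\big(r^2\sqrt{r/s}\,/y^2\big).$$
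Compare this with Lemma 4 at $y=\delta r$, where $\delta=r^{-1/12}$. We get $\|\mathcal P_\delta*(\nu_s-\nu_0)\|_\infty\lesssim r^{-1/12}$.

Bound the indicator of a subinterval of $[-1,1]$ above and below by trapezoids $T$ of slope $r^{1/36}$. They satisfy $\|\mathcal P_\delta*T-T\|_\infty\lesssim(\delta r^{1/36})^{1/2}=r^{-1/36}$, and $\nu_0$ has bounded density. Hence $\nu_s$ and $\nu_0$ differ by $O(r^{-1/36})$ on every such interval. By Lemma 1,
$$\int c^j\,d\nu_s=c_j+O(r^{-1/36}),\qquad j=1,2.\tag{27}$$

**Theorem 2.** *Let $g$ be admissible and let $\tilde\beta>0$ be fixed. As $r\to\infty$, the correlators (5) satisfy*
$$\mathcal A=c_1r\log r+O(r),\qquad\sqrt{\mathcal B}=\sqrt{c_2}\,r\log r+O(r),\qquad\sqrt D=\sigma r\log r+O(r).$$
*Moreover, $D\gtrsim r^2$. In particular, $D\asymp r^2$ if and only if $g$ is a hyperbolic secant.*

*Proof.* Work in the real Hilbert space $L^2\big([0,\tilde\beta]\times\mathbb R,\ ds\,dt/(n\tilde\beta)\big)$. There $-iu/r$ is a unit vector, $\mathcal A$ is the component of $v$ along it, and $\sqrt{\mathcal B}=\|v\|$. Thus $\sqrt D$ is the distance from $v$ to the line $i\mathbb Ru$. All three quantities are $1$-Lipschitz functions of $v$.

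Let $v_0=-i\log r\;c(t/4rs)\,u$ for $s\ge r^{-1/2}$, and $v_0=0$ otherwise. Since $\log s$ is square integrable, Theorem 1 gives $\|v-v_0\|\lesssim r$. By (27), the component of $v_0$ along $-iu/r$ is $(c_1+O(r^{-1/36}))\,r\log r$, and $\|v_0\|^2=(c_2+O(r^{-1/36}))\,r^2\log^2r$. The three formulas follow.

By (24) and (27), $A(s)=c_1r\log(rs)+O(r)$ uniformly for $s\ge r^{-1/2}$. Take a sufficiently small fixed $s_1>0$. Then the values of $A$ on $[\tilde\beta/2,\tilde\beta]$ exceed those on $[s_1/2,s_1]$ by at least $r$. Hence $\operatorname{Var}_sA\gtrsim r^2$, and (6) gives $D\gtrsim r^2$. The last assertion follows from Lemma 1. ∎

**Theorem 3.** *Let $g$ be admissible, let $\tilde\beta>0$ be fixed, and put $r_P=\sqrt{hP}$. If $g$ is not a hyperbolic secant, the leading-order capacity per isolated pulse, defined by (7), satisfies*
$$\mathcal C(P)=\log\frac P{QL}-\log\big(\sigma r_P\log r_P\big)+\frac12\log\frac{2\pi}e+o(1)\qquad(P\to\infty).\tag{28}$$
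*If $g$ is a hyperbolic secant, then*
$$\mathcal C(P)=\log\frac P{QL}-\log r_P+O(1).\tag{29}$$
*In both cases the input with uniform phase and half-Gaussian amplitude attains the capacity to the stated accuracy.*

*Proof.* Let $\sigma>0$. The Gibbs inequality gives, for every allowed input,
$$I\le\frac12+\log\int e^{-|C|^2/2P}D^{-1/2}\,d^2C-\log(\pi eQL).$$
By Theorem 2 and $D\ge1$, the integral equals
$$\frac{2\pi}h\int_0^\infty e^{-r^2/2r_P^2}\frac{r\,dr}{\sqrt D}=\frac{2\pi}h\sqrt{\frac\pi2}\,\frac{r_P}{\sigma\log r_P}\,(1+o(1)).$$
Since $r_P/h=P/r_P$, this is the upper bound in (28).

For the lower bound take a uniform phase, and let $|C|$ have density $\sqrt{2/(\pi P)}\,e^{-|C|^2/2P}$. This is the input familiar from noncoherent and per-sample channels [17]. Then
$$H[C]=\tfrac12\log(\pi eP/2)+\mathbb E\log(2\pi|C|).$$
Theorem 2 and the local boundedness of $D$ give
$$\tfrac12\mathbb E\log D=\mathbb E\log r+\log(\sigma\log r_P)+o(1).$$
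Substitution in (7) yields (28). For $\sigma=0$, the same two calculations with $D\asymp1+r^2$ yield (29). ∎

## 6. Concluding remarks

For an isolated admissible pulse and weak noise, the limits of zero dispersion and high power do not commute. At $\beta=0$ the capacity grows as $\log\log P$, whereas at every fixed $\beta>0$ its leading term is $\frac12\log P$.

Eq. (24) explains the role of the shape. A small change of amplitude rotates the part of the broadened pulse at time $t$ through an angle proportional to $c(t/4rs)\log(rs)$. A uniform rotation only shears the noise ellipse and leaves its area unchanged. The logarithmic loss therefore comes from the variance of $c$, and only the hyperbolic secant has constant $c$. For the Gaussian, $c$ ranges from $\sqrt{2/\pi}$ to $1$, so $\sigma$ is small and the advantage of the secant is an asymptotic one.

We have not determined the constant in (29). The results do not cover anomalous dispersion, where the scattering problem is not self-adjoint, or the limit $P\to\infty$ at fixed noise in the full equation (1). They are also not statements about capacity per unit time, since the output pulse has width of order $r\tilde\beta\tau$.
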